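\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\comp}{\mathbb{C}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\cls}{\mathcal{C}(\Omega,\sigma)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
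\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\zero}{\mathbf{0}}
\newcommand{\bSig}{\mathbf{\Sigma}}

\begin{document}

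\title{The Cost of Pseudo-inverse Solutions\\ When the Numerical Range Contains the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MINRES, followed by a minimum-norm refinement, returns the pseudo-inverse solution $\bA^\dagger\bb$ of a Hermitian or complex-symmetric system. We determine how much work this solution requires in the worst case. Let $\Omega$ be any compact convex set containing the origin. Consider the complex-symmetric matrices of arbitrary order, possibly singular, with numerical range in $\Omega$ and nonzero singular values at least $\sigma$. Let $L_\sigma$ be the largest value of $\nm{\bX\bv}$ over $2\times2$ matrices $\bX$ with numerical range in $\Omega$ and unit vectors with $|\ip{\bv,\bX\bv}|\le\sigma$. We give a short recurrence that, given $\Omega$ and $\sigma$ and in exact arithmetic, reaches the error $\eps\nm{\bb}/\sigma$ for every $\bb$ within $(1+o(1))(L_\sigma/\sigma)\log(1/\eps)$ sweeps as $\eps\to0$. Each sweep multiplies $\bA$ by a block of eight vectors. If $L_\sigma\ge7\sigma$, no randomized algorithm with a block size independent of the dimension improves this asymptotic count by more than a factor of $21$. If $L_0>0$, the possible improvement tends to a factor of one as $\sigma\to0$, so $L_0$ is the exact leading constant. Complex-symmetric MINRES and LSQR can be slower by an arbitrarily large factor.
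\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the solution of least norm, $\bA^\dagger\bb$, of
\begin{align}
\label{eq:ls}
\min_{\bx\in\comp^d}\nm{\bb-\bA\bx}^2,
\end{align}
where $\bA=\bA^\T\in\comp^{d\times d}$ is accessed through matrix-vector products. The matrix may be indefinite and singular, and $\bb$ need not lie in its range. Liu, Milzarek and Roosta \cite{LMR} showed that a rank-one correction of the last MINRES iterate, their \emph{minimum-norm (MN) refinement}, gives $\bA^\dagger\bb$. This holds for the Hermitian method of Paige and Saunders \cite{PS75} and for its complex-symmetric counterpart \cite{BGS,Choi}. Their aim, shared with MINRES-QLP \cite{CPS}, is to avoid the expense of LSQR \cite{PS82} and LSMR \cite{FS}, which work with the normal equations.

For Hermitian matrices the saving can be large. Suppose that the nonzero eigenvalues lie in $[-a_1,-\sigma]\cup[\sigma,a_2]$ with $\sigma\le a_1\ll a_2$. MINRES then needs on the order of $\sqrt{a_1a_2}/\sigma$ products per digit, against $a_2/\sigma$ for LSQR; see, e.g., \cite{Fischer}. Complex-symmetric matrices from damped wave problems are lopsided in the same way: their numerical range reaches much farther from the origin in some directions than in others. Complex-symmetric MINRES does not benefit from this in the worst case (Proposition~\ref{prop:saunders}). Methods based on the usual Krylov subspace, such as QMR \cite{Freund} and GMRES, can make no progress for $d-1$ steps once the eigenvalues surround the origin \cite{NRT}. It is therefore natural to ask what replaces $\sqrt{a_1a_2}$ when the interval is replaced by a convex set, and which method attains it.

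Known complexity results do not answer this question. If only the condition number is bounded, the normal equations are optimal up to a constant. This is classical for deterministic algorithms \cite{Nem}, and it was proved for randomized ones by Derezi\'nski, Epperly and Meyer \cite{DEM}; see also \cite{Shamir}. Chen et al.\ \cite{CEMMU} study algorithms that do not use the adjoint, for normal matrices whose eigenvalues avoid a sector. When the Hermitian part is positive definite, accelerated splitting methods are available \cite{CW}, and there are matching lower bounds for the related saddle point problems \cite{ZHZ}. For indefinite problems, a standard remedy is to precondition the normal equations with a definite part of the operator \cite{BGT}. That requires a second solver, and preconditioning generally changes the pseudo-inverse solution \cite[Section~3]{LMR}. We know of no earlier result that determines the cost for a general numerical range containing the origin, even for nonsingular matrices.

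\medskip
\noindent\textbf{Contributions.} Let the numerical range of $\bA$ lie in a known compact convex set $\Omega\ni0$, and let $\sigma$ be a known lower bound on the nonzero singular values. We show that the cost of $\bA^\dagger\bb$ is governed by one number, $\kappa=L_\sigma/\sigma$, which is defined by an extremal problem over $2\times2$ matrices (Definition~\ref{def:L}). We assume exact arithmetic and count \emph{sweeps}, that is, products of $\bA$ with a block of vectors.
\begin{itemize}
\item We lift \eqref{eq:ls} to a least-squares problem with condition number at most $2\kappa$ whose \emph{normal} matrix can be applied in a single sweep (Theorem~\ref{thm:lift}). The lifting recovers the Euclidean least-squares residual exactly. It yields a short recurrence, with blocks of eight vectors, that converges to $\bA^\dagger\bb$ with asymptotic factor at most $e^{-1/\kappa}$ per sweep (Theorem~\ref{thm:upper}).
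\item If $\kappa\ge7$, every randomized algorithm whose block size is independent of $d$ needs, in the worst case over all dimensions, at least $(1-o(1))(\kappa/21)\log(1/\eps)$ sweeps as the tolerance $\eps$ tends to zero (Theorem~\ref{thm:uniform}). For $\eps\le\kappa^{-4}$, both the number of sweeps and the number of single products are then $\Theta(\kappa\log(1/\eps))$, with universal constants (Corollary~\ref{cor:theta}).
\item For each fixed $\Omega$, the optimal number of sweeps per unit of $\log(1/\eps)$, taken as $\eps\to0$, is $(L_0+o(1))/\sigma$ as $\sigma\to0$ (Theorem~\ref{thm:sharp}). For the rectangle $[-a_1,a_2]+i[-b_1,b_2]$ we have $L_0=\sqrt{a_1a_2}+\sqrt{b_1b_2}$. Thus a semi-definite imaginary part of any fixed size does not change the leading term.
\end{itemize}
The algorithm uses complex symmetry only through the identity $\bA^*\by=\overline{\bA\bar\by}$. All of these results therefore hold for general square matrices as well, if a sweep may also multiply by $\bA^*$.

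After fixing notation, we construct the lifting and the recurrence in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:examples} treats specific sets $\Omega$ and compares with complex-symmetric MINRES, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:trig} proves two estimates for trigonometric polynomials.

\subsection*{Notation and definitions}
Bold letters denote vectors and matrices, a bar denotes complex conjugation, and $\be_j$ is the $j$th coordinate vector. We write $\ip{\bx,\by}=\bx^*\by$ and use the Euclidean and spectral norms. The numerical range of $\bA$ is $W(\bA)=\{\ip{\bv,\bA\bv}:\nm{\bv}=1\}$. The complex trigonometric polynomials of degree at most $n$ form the space $\mathcal T_n$. Throughout, $\Omega\subset\comp$ is compact and convex, and $0\in\Omega$. The last condition is necessary if $\Omega$ is to contain the numerical range of a singular matrix.

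\begin{definition}
\label{def:cost}
For $\sigma>0$, let $\cls$ consist of all square matrices with numerical range in $\Omega$ and no singular value in $(0,\sigma)$. In a \emph{sweep} of block size $q$, an algorithm chooses $\bY\in\comp^{d\times q}$ and receives $\bA\bY$. Its choices and its output $\hat\bx$ are measurable functions of $\bb$, the earlier answers and a random seed. Let $t_\eps=t_\eps(\Omega,\sigma)$ be the least $t$ for which some algorithm, using $t$ sweeps of a block size independent of $d$, achieves
\[
\nm{\hat\bx-\bA^\dagger\bb}\le\eps\nm{\bb}/\sigma
\]
with probability at least $1/2$, for every $d$, every complex-symmetric $\bA\in\cls$ of order $d$, and every $\bb$.
\end{definition}

\begin{definition}
\label{def:L}
For $\sigma\ge0$, let
\[
L_\sigma=\max\big\{\nm{\bX\bv}:\ \bX\in\comp^{2\times2},\ W(\bX)\subseteq\Omega,\ \nm{\bv}=1,\ |\ip{\bv,\bX\bv}|\le\sigma\big\}.
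\]
For $\sigma>0$, the \emph{effective condition number} is $\kappa=L_\sigma/\sigma$.
\end{definition}

Thus $L_0$ measures a matrix only along its directions of zero curvature. By compactness, the maximum is attained and $L_\sigma\downarrow L_0$ as $\sigma\downarrow0$.

\section{Pseudo-inverse solutions from a lifted system}
\label{sec:upper}

We will write $\bA$ as a compression of a diagonal matrix whose entries lie on a circle. The first lemma selects the circle.

\begin{lemma}
\label{lem:circle}
Let $\sigma>0$.
\begin{enumerate}
\item Allowing matrices $\bX$ of any order in Definition~\ref{def:L} changes neither $L_\sigma$ nor $L_0$.
\item Every nonzero $\bA\in\cls$ satisfies $\sigma\le\nm{\bA}\le\kappa^2\sigma$.
\item There are $c\in\comp$ and $\Delta\ge0$ with $\Delta+2\sigma|c|=L_\sigma^2$ such that $\nm{\bX-c\bI}^2\le\Delta+|c|^2$ whenever $W(\bX)\subseteq\Omega$.
\end{enumerate}
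\end{lemma}
\begin{proof}
Let $\Gamma\subset\comp\times\real$ be the set of pairs $(\ip{\bv,\bX\bv},\nm{\bX\bv}^2)$, where $\bX$ has any order, $W(\bX)\subseteq\Omega$ and $\nm{\bv}=1$. Direct sums show that $\Gamma$ is convex, and $(0,0)\in\Gamma$. Compressing $\bX\oplus\bX$ to a two-dimensional subspace containing $\bv\oplus\zero$ and $\bX\bv\oplus\zero$ shows that order two already gives all of $\Gamma$. This proves the first claim.

A top singular vector of $\bA$ gives a point $(z,\nm{\bA}^2)\in\Gamma$ with $|z|\le\nm{\bA}$. Multiplying this point by $\sigma/\nm{\bA}\le1$ shows that $\sigma\nm{\bA}\le L_\sigma^2$, which is the second claim.

Finally, $\Gamma$ is disjoint from the open convex set $\{(z,h):|z|<\sigma,\ h>L_\sigma^2\}$. Hence there is a nonzero pair $(c,\lambda)$, with $\lambda\ge0$, such that
\[
\lambda h-2\re(\bar cz)\le\lambda L_\sigma^2-2\sigma|c|\qquad\text{for all }(z,h)\in\Gamma.
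\]
At $(0,0)$ this shows that the right side is nonnegative. So $\lambda>0$, and we scale to $\lambda=1$. The third claim follows with $\Delta=L_\sigma^2-2\sigma|c|$.
\end{proof}

In particular, if $\kappa<1$, then $\cls$ contains only zero matrices and $t_\eps=0$.

\subsection{Circular partitions}

For a real affine function $\ell(z)=\alpha+\beta z+\bar\beta\bar z$, let $\ell(\bA)=\alpha\bI+\beta\bA+\bar\beta\bA^*$. This matrix is Hermitian, and
\begin{align}
\label{eq:affine}
\ip{\bv,\ell(\bA)\bv}=\ell(\ip{\bv,\bA\bv})\qquad\text{if }\nm{\bv}=1.
\end{align}

\begin{definition}
A \emph{circular partition} of $\Omega$ with parameters $c\in\comp$ and $\Delta\ge0$ consists of nodes $z_1,\dots,z_m$ with $|z_j-c|^2=\Delta+|c|^2$ and real affine functions $\ell_1,\dots,\ell_m$ such that, for all $z\in\Omega$,
\[
\ell_j(z)\ge0,\qquad\sum_j\ell_j(z)=1,\qquad\sum_jz_j\ell_j(z)=z.
\]
\end{definition}

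For a triangle one can take the vertices and the barycentric coordinates, as in Mirman's dilation theorem \cite{Mirman}. For general $\Omega$ we use a separation argument of a kind familiar from the study of matrix convex sets; cf.\ \cite{FNT}.

\begin{lemma}
\label{lem:partition}
If $\kappa\ge1$, then $\Omega$ has a circular partition with $m\le9$ and $\Delta+2\sigma|c|=L_\sigma^2$.
\end{lemma}
\begin{proof}
Take $c$ and $\Delta$ from Lemma~\ref{lem:circle}. Since $L_\sigma>0$, we have $\Delta+|c|^2>0$. For this proof, translate and scale the plane so that the circle is the unit circle. Then $W(\bX)\subseteq\Omega$ implies $\nm{\bX}\le1$.

Let $\mathcal F$ be the space of real affine functions restricted to $\Omega$, so that $\dim\mathcal F\le3$. Consider the convex cone in $\mathcal F^3$ generated by the triples $(\ell,\ell\cos\phi,\ell\sin\phi)$, where $\phi\in\real$, $\ell\ge0$ and $\max_\Omega\ell=1$. These triples form a compact set whose convex hull omits zero, so the cone is closed. If it contains $(1,\re z,\im z)$, Carath\'eodory's theorem gives the partition, with at most nine nodes $e^{i\phi_j}$.

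Otherwise there are linear functionals $f_0,f_1,f_2$ on $\mathcal F$ such that
\[
f_0(\ell)\ge|f_1(\ell)+if_2(\ell)|\quad\text{for all }\ell\ge0,\qquad f_0(1)+f_1(\re z)+f_2(\im z)<0.
\]
Add to $f_0$ a small positive multiple of the evaluation at a point of $\Omega$. Both properties persist, and the first becomes strict for $\ell=1$. The matrix
\[
\Phi(\ell)=\begin{bmatrix}f_0(\ell)&f_1(\ell)-if_2(\ell)\\ f_1(\ell)+if_2(\ell)&f_0(\ell)\end{bmatrix}
\]
is then positive semi-definite for $\ell\ge0$, and $\Phi(1)\succ\zero$. Put $\bZ=\Phi(\re z)+i\Phi(\im z)$ and $\bX=\Phi(1)^{-1/2}\bZ\,\Phi(1)^{-1/2}$. Every affine $\ell$ that is nonnegative on $\Omega$ satisfies $\ell(\bX)=\Phi(1)^{-1/2}\Phi(\ell)\Phi(1)^{-1/2}\succeq\zero$. By \eqref{eq:affine}, $W(\bX)\subseteq\Omega$, and so $\nm{\bX}\le1$. It follows that
\[
|Z_{12}|=|\ip{\Phi(1)^{1/2}\be_1,\bX\Phi(1)^{1/2}\be_2}|\le f_0(1).
\]
This contradicts $\re Z_{12}=f_1(\re z)+f_2(\im z)<-f_0(1)$.
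\end{proof}

The partition depends on $\Omega$ and $\sigma$, but not on $\bA$ or $d$.

\subsection{The lifted least-squares problem}

Fix a circular partition and $\bA\in\cls$, and let $\bP_j=\ell_j(\bA)$. By \eqref{eq:affine}, we have $\bP_j\succeq\zero$, $\sum_j\bP_j=\bI$ and $\sum_jz_j\bP_j=\bA$. Following Naimark's construction (see \cite{Paulsen}), set
\[
\bV=\begin{bmatrix}\bP_1^{1/2}\\ \vdots\\ \bP_m^{1/2}\end{bmatrix},\qquad\bD=\diag(z_1\bI,\dots,z_m\bI),\qquad\bQ=\bI-\bV\bV^*.
\]
The square roots appear only in the analysis. The matrix $\bQ$ is an orthogonal projector, and
\begin{align}
\label{eq:dilation}
\bV^*\bV=\bI,\qquad\bV^*\bD\bV=\bA,\qquad\bD^*\bD=\bD\bD^*=\Delta\bI+\bar c\bD+c\bD^*.
\end{align}
Problem \eqref{eq:ls} amounts to minimizing $\nm{\bb-\bV^*\bD\bu}$ subject to $\bQ\bu=\zero$. Splittings into a projector and a diagonal matrix have long been used in optimization \cite{Pierra} and for composite materials \cite{EM}. Here we replace the constraint by a penalty with parameter $s>0$,
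\begin{align}
\label{eq:lifted}
\min_{\bu\in\comp^{md}}\ \nm{\bb-\bV^*\bD\bu}^2+s^2\nm{\bQ\bu}^2,
\end{align}
and apply a diagonal sub-preconditioner:
\[
\bS=(\bD^*\bD+s^2\bI)^{-1/2},\qquad\bB=\begin{bmatrix}\bV^*\bD\\ s\bQ\end{bmatrix}\bS.
\]
With $\bu=\bS\by$, the objective in \eqref{eq:lifted} is $\nm{(\bb,\zero)-\bB\by}^2$. Because the nodes lie on a circle, the effect of the penalty can be undone exactly, even for an inconsistent system.

\begin{theorem}[Lifting]
\label{thm:lift}
Let $\bA\in\cls$, $s\ge\sigma$ and $s^2\ge\Delta+2\sigma|c|$. Put $\nu=1+\Delta/s^2$.
\begin{enumerate}
\item Let $\bu$ be any solution of \eqref{eq:lifted}, and define
\begin{align}
\label{eq:readoff}
\br=\bb-\bV^*\bD\bu,\qquad\bx=\bV^*\bu+\bar c\,\br/s^2.
\end{align}
Then $\bx$ solves \eqref{eq:ls}, and $\nu\br=(\bI-\bA\bA^\dagger)\bb$.
\item The nonzero singular values of $\bB$ lie in $[\sigma/(2s),1]$.
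\end{enumerate}
\end{theorem}
\begin{proof}
The normal equations of \eqref{eq:lifted} read $s^2\bQ\bu=\bD^*\bV\br$. Multiplying by $\bV^*$ gives $\bA^*\br=\zero$. Moreover $\bu=\bV\bV^*\bu+\bD^*\bV\br/s^2$, so \eqref{eq:dilation} yields
\[
\bb-\br=\bV^*\bD\bu=\bA\bV^*\bu+(\Delta\br+\bar c\bA\br)/s^2.
\]
Thus $\bb=\bA\bx+\nu\br$ with $\br\perp\Range(\bA)$, which proves the first claim.

For the second claim, given any $\bu\in\comp^{md}$, write
\[
\bp=\bV^*\bu,\quad\bg=\bQ\bu,\quad\bff=\bV^*\bD\bu,\quad e^2=\nm{\bff}^2+s^2\nm{\bg}^2,\quad n^2=\nm{\bD\bu}^2+s^2\nm{\bu}^2.
\]
For $\by=\bS^{-1}\bu$ we have $e=\nm{\bB\by}$ and $n=\nm{\by}$. Clearly $e\le n$, so $\nm{\bB}\le1$. Adding an element of $\bV\Null(\bA)$ to $\bu$ does not change $\bB\by$. Hence every vector in $\Range(\bB)$ has a preimage with $\bp\in\Range(\bA^*)$, and it suffices to prove $n\le(2s/\sigma)e$ for these preimages.

Write $\bp=\bA^*\bv$ with $\nm{\bv}\le\nm{\bp}/\sigma$, and let $\bw=\bQ\bD^*\bV\bv$. By \eqref{eq:dilation},
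\[
\nm{\bw}^2=\nm{\bD^*\bV\bv}^2-\nm{\bp}^2\le\Delta\nm{\bv}^2+2|c|\nm{\bv}\nm{\bp}-\nm{\bp}^2\le\Big(\frac{s^2}{\sigma^2}-1\Big)\nm{\bp}^2.
\]
Since $\bff=\bA\bp+\bV^*\bD\bg$, the Cauchy--Schwarz inequality gives
\[
\nm{\bp}^2=\ip{\bv,\bA\bp}=\ip{\bv,\bff}-\ip{\bw,\bg}\le\Big(\nm{\bv}^2+\frac{\nm{\bw}^2}{s^2}\Big)^{1/2}e\le\Big(\frac2{\sigma^2}-\frac1{s^2}\Big)^{1/2}\nm{\bp}\,e.
\]
Together with $\nm{\bg}\le e/s$, this shows that $\nm{\bu}^2=\nm{\bp}^2+\nm{\bg}^2\le2e^2/\sigma^2$. Next,
\[
|\ip{\bu,\bD\bu}|=|\ip{\bp,\bff}+\ip{\bg,\bD\bu}|\le\nm{\bu}\nm{\bff}+\nm{\bg}\nm{\bD\bu}\le ne/s.
\]
Put $k=2s/\sigma$. Using \eqref{eq:dilation} again, and $s^2+\Delta\le2s^2-2\sigma|c|$, we obtain
\[
n^2=(s^2+\Delta)\nm{\bu}^2+2\re\big(\bar c\ip{\bu,\bD\bu}\big)\le k^2e^2+\frac{2|c|}{s}\,e\,(n-ke).
\]
If $n>ke$, then subtracting $k^2e^2$ and dividing by $n-ke$ gives $n+ke\le2|c|e/s\le ke/2$, which is impossible. Hence $n\le ke$.
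\end{proof}

\subsection{A short recurrence}

Theorem~\ref{thm:lift} provides a least-squares solution $\bx$, and it remains to remove its component in $\Null(\bA)$. The proof used only \eqref{eq:dilation} and the bound on the singular values. It therefore applies equally to $(\bA^*,\bD^*,\bar c)$. Applied with the right-hand side $\bx$, it produces a residual $\bh$ with $\nu\bh=(\bI-\bA^\dagger\bA)\bx$. Consequently,
\begin{align}
\label{eq:refine}
\bA^\dagger\bb=\bx-\nu\bh.
\end{align}
Solving the two lifted problems one after the other would double the number of sweeps. Algorithm~\ref{alg:main} runs the second-order Richardson iteration \cite{GV} on both at once, and passes the current approximation of $\bx$ to the second problem.

\begin{algorithm}[t]
\caption{Lifted recurrence for $\bA^\dagger\bb$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $\bA$, $\bb$, $\sigma$, $s$, and a circular partition $(z_j,\ell_j)_{j=1}^m$ with parameters $c,\Delta$.
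\STATE $\rho=(2s-\sigma)/(2s+\sigma)$, \ $\nu=1+\Delta/s^2$, \ $\gamma_j=(1+\rho)^2/(|z_j|^2+s^2)$,
\STATE $\bp_j^{0}=\bp_j^{-1}=\bq_j^{0}=\bq_j^{-1}=\zero$ for $j=1,\dots,m$,
\FOR{$t=0,1,2,\dots$}
\STATE $\bp=\sum_j\bP_j\bp_j^t$, \ $\bff=\sum_jz_j\bP_j\bp_j^t$, \ $\bq=\sum_j\bP_j\bq_j^t$, \ $\bg=\sum_j\bar z_j\bP_j\bq_j^t$, \hfill\COMMENT{one sweep}
\STATE $\br_t=\bb-\bff$, \ $\bx_t=\bp+\bar c\,\br_t/s^2$, \ $\bh_t=\bx_t-\bg$, \ $\hat\bx_t=\bx_t-\nu\bh_t$,
\STATE $\bp_j^{t+1}=\bp_j^t+\rho^2(\bp_j^t-\bp_j^{t-1})+\gamma_j\big(\bar z_j\br_t-s^2(\bp_j^t-\bp)\big)$ for $j=1,\dots,m$,
\STATE $\bq_j^{t+1}=\bq_j^t+\rho^2(\bq_j^t-\bq_j^{t-1})+\gamma_j\big(z_j\bh_t-s^2(\bq_j^t-\bq)\big)$ for $j=1,\dots,m$,
\ENDFOR
\STATE \textbf{Output:} the iterates $\hat\bx_t$.
\end{algorithmic}
\end{algorithm}

Each $\bP_j$ has the form $\alpha_j\bI+\beta_j\bA+\bar\beta_j\bA^*$. Hence each of the four sums in line~5 takes one product with $\bA$ and one with $\bA^*$; for instance,
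\[
\bp=\sum_j\alpha_j\bp_j^t+\bA\sum_j\beta_j\bp_j^t+\bA^*\sum_j\bar\beta_j\bp_j^t.
\]
None of these eight products depends on another. For complex-symmetric $\bA$ they form one sweep of block size eight. No product is needed at $t=0$, so $\hat\bx_t$ costs $t$ sweeps. The method stores $O(m)$ vectors and computes no inner products.

\begin{theorem}[Upper bound]
\label{thm:upper}
Suppose that $\kappa\ge1$. Run Algorithm~\ref{alg:main} with the partition of Lemma~\ref{lem:partition} and $s=L_\sigma$. Then, for all $\bA\in\cls$, all $\bb$ and all $t\ge0$,
\[
\nm{\hat\bx_t-\bA^\dagger\bb}\le18\,\kappa\,(t+1)^3e^{-t/\kappa}\,\frac{\nm{\bb}}{\sigma}.
\]
For any other circular partition and any $s$ as in Theorem~\ref{thm:lift}, the same bound holds with $s/\sigma$ in place of $\kappa$.
\end{theorem}
\begin{proof}
Write $\kappa=s/\sigma$ in either case. Then $1/3\le\rho\le e^{-1/\kappa}$, and so $(1+\rho)^2\le6\rho$. We first study the recurrence
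\begin{align}
\label{eq:heavy}
\by_{t+1}=\by_t+\rho^2(\by_t-\by_{t-1})+(1+\rho)^2\bB^*\big((\bb_t,\zero)-\bB\by_t\big),\qquad\by_0=\by_{-1}=\zero,
\end{align}
for an arbitrary sequence $\bb_t$. Let $\by=\bB^\dagger(\bb,\zero)$ and $\bd_t=\by_t-\by\in\Range(\bB^*)$. Then
\[
\bd_{t+1}=2\rho\bC\bd_t-\rho^2\bd_{t-1}+(1+\rho)^2\bB^*(\bb_t-\bb,\zero),\qquad\bC=\frac{(1+\rho^2)\bI-(1+\rho)^2\bB^*\bB}{2\rho}.
\]
In terms of the Chebyshev polynomials $U_k$ of the second kind, with $U_{-1}=0$, the solution is
\[
\bd_t=-\rho^t\big(U_t(\bC)-\rho U_{t-1}(\bC)\big)\by+(1+\rho)^2\sum_{k=0}^{t-1}\rho^{t-1-k}U_{t-1-k}(\bC)\bB^*(\bb_k-\bb,\zero).
\]
Since $\sigma/(2s)=(1-\rho)/(1+\rho)$, Theorem~\ref{thm:lift} shows that the spectrum of $\bC$ on $\Range(\bB^*)$ lies in $[-1,1]$, where $|U_k|\le k+1$. It also gives $\nm{\by}\le2\kappa\nm{\bb}$. Therefore
\begin{align}
\label{eq:track}
\nm{\bd_t}\le2\kappa(2t+1)\rho^t\nm{\bb}+6\sum_{k=0}^{t-1}(t-k)\rho^{t-k}\nm{\bb_k-\bb}.
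\end{align}

Now let $\bu_t$ have the blocks $\bP_j^{1/2}\bp_j^t$. In line~5 we have $\bp=\bV^*\bu_t$ and $\bff=\bV^*\bD\bu_t$, and $\bQ\bu_t$ has the blocks $\bP_j^{1/2}(\bp_j^t-\bp)$. Multiplying line~7 by $\bP_j^{1/2}$ shows that $\by_t=\bS^{-1}\bu_t$ obeys \eqref{eq:heavy} with $\bb_t=\bb$. Define $\br$ and $\bx$ by \eqref{eq:readoff} with $\bu=\bS\by$, and put $\eta=6\kappa\nm{\bb}/\sigma$. We have $\nm{\bS}\le1/s\le1/\sigma$, $\nm{\bD\bS}\le1$, $|c|/s^2\le1/(2\sigma)$ and $\nm{\br}\le\nm{\bb}$. Hence
\[
\nm{\bx_t-\bx}\le\frac{3}{2\sigma}\nm{\bd_t}\le(t+1)\rho^t\eta,\qquad\nm{\bx}\le\frac{2\kappa\nm{\bb}}{s}+\frac{\nm{\bb}}{2\sigma}\le\frac{\eta}{2\kappa}.
\]

In the same way, line~8 is \eqref{eq:heavy} with $(\bD,\bb_t,\bb)$ replaced by $(\bD^*,\bx_t,\bx)$. By \eqref{eq:track}, its error $\bd_t'$ satisfies
\[
\nm{\bd_t'}\le\Big(2t+1+6\sum_{k=0}^{t-1}(t-k)(k+1)\Big)\rho^t\eta=\big(2t+1+t(t+1)(t+2)\big)\rho^t\eta.
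\]
By \eqref{eq:refine}, $\hat\bx_t-\bA^\dagger\bb=(1-\nu)(\bx_t-\bx)+\nu\bV^*\bD^*\bS\bd_t'$. As $1\le\nu\le2$, the norm of this vector is at most $(2t^3+6t^2+9t+3)\rho^t\eta\le3(t+1)^3\rho^t\eta$.
\end{proof}

\begin{remark}
Suppose that $\Null(\bA)=\Null(\bA^*)$. This subspace then reduces every $\bP_j$, which acts on it as the scalar $\ell_j(0)$. So the null-space component of each $\bx_t$, and of the limit $\bx$, is a multiple of $\br$. If $\br=\zero$, then $\bx=\bA^\dagger\bb$. Otherwise \eqref{eq:refine} becomes $\bA^\dagger\bb=\bx-\ip{\br,\bx}\br/\nm{\br}^2$, which is the MN refinement of \cite[Theorem~1]{LMR}. The second recurrence is needed only when the two null spaces differ.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

Our hard matrices are sampled from a matrix-valued trigonometric polynomial of degree one, and they are nonsingular. We first show that, on these matrices, each sweep gains only one degree. We then choose the polynomial in two ways, one for a uniform bound and one for the leading constant.

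\subsection{From algorithms to trigonometric polynomials}

The idea of reducing an adaptive algorithm to a block Krylov process by a random rotation comes from Chewi et al.\ \cite{Chewi}; see also \cite{DEM}. We need a version for two real matrices that need not commute, with no loss in the degree, so we give a full proof.

\begin{lemma}
\label{lem:reduction}
Let $\bF(\theta)=\bF_0+\bF_1\cos\theta+\bF_2\sin\theta$ have complex-symmetric $k\times k$ coefficients, with $W(\bF(\theta))\subseteq\Omega$ for real $\theta$. Suppose that
\[
E=\{\theta\in[-\pi,\pi]:\sigma_{\min}(\bF(\theta))\ge\sigma\}
\]
is nonempty, that $\bF(\theta_*)$ is singular for some $\theta_*\in\comp$, and that $\eta>0$ satisfies
\begin{align}
\label{eq:growth}
|f(\theta_*)|\le e^{n\eta}\max_E|f|\qquad\text{for all }n\ge1\text{ and }f\in\mathcal T_n.
\end{align}
Then $t_\eps\ge\eta^{-1}\log\big(1/(2\kappa^2\eps)\big)-1$ for all $\eps>0$.
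\end{lemma}
\begin{proof}
Consider an algorithm as in Definition~\ref{def:cost} that uses $t$ sweeps of block size $q$. Put $M=e^{(t+1)\eta}$.

\emph{The instance.} By \eqref{eq:growth} and separation, evaluation at $\theta_*$ on $\mathcal T_{t+1}$ lies in the convex hull of the functionals $f\mapsto M\omega f(\theta)$ with $|\omega|=1$ and $\theta\in E$. So there are $\theta_1,\dots,\theta_J\in E$ and weights $w_j\ge0$, summing to one, such that
\begin{align}
\label{eq:weights}
|f(\theta_*)|^2\le M^2\sum_jw_j|f(\theta_j)|^2\qquad\text{for all }f\in\mathcal T_{t+1}.
\end{align}
Choose a unit vector $\bv$ with $\bv^*\bF(\theta_*)=\zero$. For a large integer $N$, let $d=JkN$, and identify $\comp^d$ with the $J$-tuples $(\bY_j)$ of $k\times N$ matrices. Define
\[
\bA_0:(\bY_j)\mapsto(\bF(\theta_j)\bY_j),\qquad\bb_0=(\sqrt{w_j}\,\bv\be_1^\T).
\]
Write $\bA_0=\bH_0+i\bK_0$ with $\bH_0,\bK_0$ real symmetric. The input is $\bA=\bO\bA_0\bO^\T$ and $\bb=\bO\bb_0$, where $\bO$ is a Haar-distributed real orthogonal matrix. Then $\bA\in\cls$ is nonsingular and complex-symmetric, and $\nm{\bb}=1$.

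\emph{What the algorithm sees.} Fix the seed, and regard the output as the query of a further sweep. We reveal $\bO$ on an increasing chain of real subspaces, starting with $\mathcal W_0=\Span\{\re\bb_0,\im\bb_0\}$. Suppose that $\bO$ has been revealed on $\mathcal W_l$, and that the revealed data determine the first $l$ answers. They then determine the next query. The real and imaginary parts of its columns lie in $\bO\mathcal W_l\oplus\mathcal Q$ for a subspace $\mathcal Q\perp\bO\mathcal W_l$, which we pad by a fixed rule to have dimension $2q$. Reveal $\bO^\T$ on $\mathcal Q$, set
\[
\mathcal U_l=\mathcal W_l\oplus\bO^\T\mathcal Q,\qquad\mathcal W_{l+1}=\mathcal U_l+\bH_0\mathcal U_l+\bK_0\mathcal U_l,
\]
and reveal $\bO$ on $\mathcal W_{l+1}$. This determines the next answer. For $l\le t$ the dimensions are bounded independently of $N$, so the padding is possible for large $N$. At the end, $\bO^\T\hat\bx$ lies in the complex span of $\mathcal U_t$.

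Each subspace on which $\bO$ or $\bO^\T$ is revealed depends only on the data revealed before. By induction and the invariance of Haar measure, the unrevealed part of $\bO$ is always, conditionally, a uniformly distributed isometry between the two orthogonal complements. Hence $\bO^\T\mathcal Q$ is conditionally a uniformly distributed subspace of $\mathcal W_l^\perp$. The law of $\mathcal U_t$ is therefore the same as if each $\mathcal U_l$ were obtained by adjoining $2q$ independent standard Gaussian vectors to $\mathcal W_l$.

\emph{The residual.} In this Gaussian description there are $r=2q(t+1)$ random vectors in total. Let $\mathcal R_j\subset\comp^N$ be the span of the $kr$ rows of their $j$th blocks. On that block, $\bH_0$ and $\bK_0$ act as left multiplication by the entrywise real and imaginary parts of $\bF(\theta_j)$. By induction, every element $\by$ of the complex span of $\mathcal U_t$ has blocks
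\[
\bY_j=\sqrt{w_j}\,\bp(\theta_j)\be_1^\T+\bZ_j,
\]
where $\bp\in\mathcal T_t^k$ does not depend on $j$ and the rows of $\bZ_j$ lie in $\mathcal R_j$. The function $f=1-\bv^*\bF\bp$ belongs to $\mathcal T_{t+1}$, and $f(\theta_*)=1$. Multiplying the $j$th block of $\bb_0-\bA_0\by$ by $\bv^*$ gives $\sqrt{w_j}f(\theta_j)\be_1^\T$ plus a row in $\mathcal R_j$. By \eqref{eq:weights},
\[
\nm{\bb_0-\bA_0\by}\ge M^{-1}\min_j\operatorname{dist}(\be_1,\mathcal R_j).
\]
The squared norm of the projection of $\be_1$ onto $\mathcal R_j$ has mean $kr/N$. By Markov's inequality, for large $N$ all $J$ distances are at least $1/2$ with probability at least $3/4$.

Thus $\nm{\bb-\bA\hat\bx}\ge1/(2M)$ with probability at least $3/4$ over $\bO$ and the seed. The algorithm succeeds with probability at least $1/2$, so both events occur for some outcome. For that outcome Lemma~\ref{lem:circle} gives $1/(2M)\le\nm{\bA}\eps/\sigma\le\kappa^2\eps$, which is the claim.
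\end{proof}

To verify \eqref{eq:growth} we use the following estimates, proved in Appendix~\ref{app:trig}.

\begin{lemma}
\label{lem:trig}
Let $E\subseteq[-\pi,\pi]$ be closed, with complement of measure at most $\mu\le\pi$, and let $f\in\mathcal T_n$.
\begin{enumerate}
\item For every $\theta_*\in\comp$, we have $|f(\theta_*)|\le e^{n(\mu+|\im\theta_*|)}\max_E|f|$.
\item If $E$ contains $\{\theta:h\le|\theta|\le r\}$, where $0<h<r\le\pi$, then $|f(0)|\le e^{nh(1+\mu/r)}\max_E|f|$.
\end{enumerate}
\end{lemma}

\subsection{A uniform bound}

After a unitary change of basis, a maximizer in Definition~\ref{def:L} has $\bv=\be_1$ and
\begin{align}
\label{eq:extremal}
\bX=\begin{bmatrix}z&\beta\\ \alpha&\delta\end{bmatrix},\qquad|z|\le\sigma,\qquad\alpha\ge0,\qquad\alpha^2+|z|^2=L_\sigma^2.
\end{align}
Choose $|\omega|=1$ so that $g=\bar\omega\alpha+\omega\beta$ has modulus $\alpha+|\beta|$. The Rayleigh quotient of $\bX$ at $(\cos\frac\theta2,\omega\sin\frac\theta2)$ is
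\begin{align}
\label{eq:scalar}
F(\theta)=z\cos^2\tfrac\theta2+g\sin\tfrac\theta2\cos\tfrac\theta2+\delta\sin^2\tfrac\theta2.
\end{align}
This function belongs to $\mathcal T_1$, takes its values in $\Omega$, and satisfies $F(0)=z$ and $F'(0)=g/2$.

\begin{theorem}[Uniform lower bound]
\label{thm:uniform}
If $\kappa\ge7$, then for all $\eps>0$,
\[
t_\eps\ge\frac{\kappa}{21}\log\frac1{2\kappa^2\eps}-1.
\]
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:reduction} to \eqref{eq:scalar}, with $k=1$. Since $|g|^2\ge\alpha^2\ge\frac{48}{49}L_\sigma^2$, we have $\sigma/|g|\le1.012/\kappa$.

The polynomial $z+g\tau+\delta\tau^2$ has a root with $|\tau|\le2|z|/|g|$. This is clear if $z=0$; otherwise the reversed polynomial has two roots with sum $-g/z$. So $|\tau|\le2.024/\kappa<0.29$. The point $\theta_*=2\arctan\tau$ is a zero of $F$, and
\[
|\theta_*|\le2|\tau|/(1-|\tau|^2)\le4.5/\kappa.
\]

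To bound the measure of $\{|F|<\sigma\}$, consider the real sinusoid $\varphi=\re(\bar gF)/|g|$, with range $[m_-,m_+]$. It satisfies $(\varphi')^2=\psi(\varphi)$, where $\psi(\lambda)=(\lambda-m_-)(m_+-\lambda)$. The interval $\mathcal I=[-\sigma,\sigma]\cap[m_-,m_+]$ contains $\lambda_0=\varphi(0)$, and $\psi(\lambda_0)=|g|^2/4$. By concavity, on each side of $\lambda_0$ the function $\psi$ dominates the linear function that equals $|g|^2/4$ at $\lambda_0$ and vanishes at the end of $\mathcal I$. Hence the measure of $\{|F|<\sigma\}$ in one period is at most
\[
2\int_{\mathcal I}\frac{d\lambda}{\sqrt{\psi(\lambda)}}\le\frac{8|\mathcal I|}{|g|}\le\frac{16\sigma}{|g|}\le\frac{16.2}{\kappa}<\pi.
\]
The first part of Lemma~\ref{lem:trig} now gives \eqref{eq:growth} with $\eta=21/\kappa$.
\end{proof}

\begin{corollary}
\label{cor:theta}
Let $\kappa\ge7$ and $0<\eps\le\kappa^{-4}$. Then $t_\eps=\Theta(\kappa\log(1/\eps))$, with universal constants. The same holds if the block size is restricted to one.
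\end{corollary}
\begin{proof}
We have $1/(2\kappa^2\eps)\ge49/2>e^3$, so Theorem~\ref{thm:uniform} gives $t_\eps\ge1$. As $2\kappa^2\le\eps^{-3/4}$, it also gives $2t_\eps\ge(\kappa/84)\log(1/\eps)$. In the other direction, $18\kappa(t+1)^3e^{-t/\kappa}\le C\kappa^4e^{-t/(2\kappa)}\le C\eps^{-1}e^{-t/(2\kappa)}$ for a universal $C$. By Theorem~\ref{thm:upper}, $O(\kappa\log(1/\eps))$ sweeps suffice, and each consists of eight single products.
\end{proof}

\subsection{The leading constant}

The matrices used for Theorem~\ref{thm:uniform} are normal. Normal matrices cannot give the exact constant in general (Example~\ref{ex:disk}). When the origin is interior to $\Omega$, we use non-normal $2\times2$ blocks instead.

\begin{theorem}[Exact leading constant]
\label{thm:sharp}
For every compact convex set $\Omega\ni0$,
\[
\lim_{\sigma\to0}\ \sigma\liminf_{\eps\to0}\frac{t_\eps(\Omega,\sigma)}{\log(1/\eps)}=\lim_{\sigma\to0}\ \sigma\limsup_{\eps\to0}\frac{t_\eps(\Omega,\sigma)}{\log(1/\eps)}=L_0.
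\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, the upper limit in $\eps$ is at most $L_\sigma/\sigma$, and $L_\sigma\to L_0$. It remains to prove the lower bound when $L_0>0$. Take $\bX$ as in \eqref{eq:extremal} for $\sigma=0$, so that $z=0$ and $\alpha=L_0$. Fix $0<\xi<1$. We construct a complex-symmetric $\bF$ of degree one, independent of $\sigma$, with $W(\bF(\theta))\subseteq\Omega$ for real $\theta$ and
\begin{align}
\label{eq:speed}
\sigma_{\min}(\bF(\theta))=(a+o(1))|\theta|\quad\text{as }\theta\to0,\qquad a\ge(1-\xi)L_0.
\end{align}

Suppose first that $0$ is a boundary point of $\Omega\subset\comp$. Then $\zeta\bX+\bar\zeta\bX^*\succeq\zero$ for some $|\zeta|=1$. The $(1,1)$ entry of this matrix vanishes, and hence so does the $(1,2)$ entry. This forces $|\beta|=\alpha$. The scalar function \eqref{eq:scalar} then has $F(0)=0$ and $|F'(0)|=L_0$, as required.

Now suppose that $\Omega$ contains the disk $\{|z|\le r_0\}$ with $r_0>0$. Compress $\bX\oplus\bX^\T$ to the orthonormal vectors $(\cos\frac\theta2,0,0,\sin\frac\theta2)$ and $(0,\sin\frac\theta2,\cos\frac\theta2,0)$. The result is
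\[
\bY(\theta)=\begin{bmatrix}\delta\sin^2\frac\theta2&\beta\sin\theta\\[2pt] \alpha\sin\theta&\delta\sin^2\frac\theta2\end{bmatrix}.
\]
Its numerical range lies in $\Omega$, because $W(\bX^\T)=W(\bX)$. By convexity, so does that of
\[
\bZ(\theta)=(1-\xi)\bY(\theta)+\xi r_0\,\be_1\be_2^\T.
\]
As $\theta\to0$, we have $\nm{\bZ(\theta)}\to\xi r_0$ and $\det\bZ(\theta)=-(1-\xi)\alpha\xi r_0\theta+O(\theta^2)$. Since $\sigma_{\min}(\bZ)=|\det\bZ|/\nm{\bZ}$, the matrix $\bZ$ satisfies \eqref{eq:speed} with $a=(1-\xi)L_0$. To make it symmetric, let
\[
\bJ=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\bU=\frac1{\sqrt2}\begin{bmatrix}1&i\\1&-i\end{bmatrix},\qquad\bF(\theta)=\bU^*\bZ(\theta)\bU.
\]
The two diagonal entries of $\bZ$ agree, so $\bZ^\T=\bJ\bZ\bJ$. Also, $\bU$ is unitary and $\bar\bU=\bJ\bU$. It follows that $\bF^\T=\bF$, which completes the construction.

In both cases $\bF(0)$ is singular. By \eqref{eq:speed}, $\det\bF$ is a nonzero trigonometric polynomial, and so it has finitely many zeros in $[-\pi,\pi]$. Hence the complement of the set $E$ in Lemma~\ref{lem:reduction} has measure $\mu_\sigma\to0$ as $\sigma\to0$. Moreover, there is $r\in(0,\pi]$, independent of $\sigma$, such that $\sigma_{\min}(\bF(\theta))\ge(1-\xi)^2L_0|\theta|$ for $|\theta|\le r$. For small $\sigma$, the second part of Lemma~\ref{lem:trig} therefore applies with $h=\sigma/((1-\xi)^2L_0)$. Lemma~\ref{lem:reduction}, with $\theta_*=0$ and $\eta=h(1+\mu_\sigma/r)$, gives
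\[
\sigma\liminf_{\eps\to0}\frac{t_\eps}{\log(1/\eps)}\ge\frac{(1-\xi)^2L_0}{1+\mu_\sigma/r}.
\]
Letting $\sigma\to0$ and then $\xi\to0$ completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Triangles, rectangles and disks}

\begin{example}[Triangles]
Let $\Omega$ be a triangle with circumcenter $c$ and circumradius $R$. Its vertices and barycentric coordinates form a circular partition with $\Delta=R^2-|c|^2$. By \eqref{eq:dilation}, $\bX^*\bX\preceq\Delta\bI+\bar c\bX+c\bX^*$ whenever $W(\bX)\subseteq\Omega$, so $L_0^2\le\Delta$. The choice $\bX=\diag(z_1,z_2,z_3)$, $v_j=\ell_j(0)^{1/2}$ attains this bound. Thus
\[
L_0=\sqrt{R^2-|c|^2}.
\]
\end{example}

\begin{example}[Rectangles]
\label{ex:rect}
Let $\Omega=[-a_1,a_2]+i[-b_1,b_2]$ with $a_j,b_j\ge0$. Write $\bX=\bH+i\bK$ with $\bH,\bK$ Hermitian. From $(\bH+a_1\bI)(a_2\bI-\bH)\succeq\zero$ we get $\nm{\bH\bv}^2\le a_1a_2+(a_2-a_1)\ip{\bv,\bH\bv}$ for unit $\bv$, and similarly for $\bK$. Hence
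\[
L_\sigma\le\sqrt{a_1a_2+\sigma|a_2-a_1|}+\sqrt{b_1b_2+\sigma|b_2-b_1|}.
\]
For $\sigma=0$, equality holds with $\bv=\be_1$ and
\[
\bH=\begin{bmatrix}0&\sqrt{a_1a_2}\\ \sqrt{a_1a_2}&a_2-a_1\end{bmatrix},\qquad\bK=\begin{bmatrix}0&i\sqrt{b_1b_2}\\ -i\sqrt{b_1b_2}&b_2-b_1\end{bmatrix}.
\]
So $L_0=\sqrt{a_1a_2}+\sqrt{b_1b_2}$. If all four parameters are positive, an explicit partition is available. With $\lambda=\sqrt{a_1a_2}/L_0$ and $z=x+iy$, take
\begin{align*}
(z_j)&=\Big(-\frac{a_1}{\lambda},\ \frac{a_2}{\lambda},\ -\frac{ib_1}{1-\lambda},\ \frac{ib_2}{1-\lambda}\Big),\\
(\ell_j)&=\Big(\lambda\frac{a_2-x}{a_1+a_2},\ \lambda\frac{a_1+x}{a_1+a_2},\ (1-\lambda)\frac{b_2-y}{b_1+b_2},\ (1-\lambda)\frac{b_1+y}{b_1+b_2}\Big).
\end{align*}
By the intersecting chords theorem, the nodes lie on a circle, with $c=\frac12\sum_jz_j$ and $\Delta=L_0^2$.
\end{example}

The case $b_1=0$ describes an indefinite real symmetric matrix with an added semi-definite damping term $i\bK$, which need not commute with it. For every fixed $b_2$, the leading constant is $\sqrt{a_1a_2}$, the same as without damping.

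\begin{example}[Disks]
\label{ex:disk}
Let $\Omega=\{|z|\le r\}$. Then $\nm{\bX}\le2r$, and $\bX=2r\be_2\be_1^\T$ shows that $L_\sigma=2r$ for all $\sigma$. Normal matrices in the class have norm at most $r$, so for them LSQR needs at most $(1+o(1))(r/\sigma)\log(1/\eps)$ products. By Theorem~\ref{thm:sharp}, the whole class costs twice this amount as $\sigma\to0$. For this centered set, LSQR already attains the leading constant, and the lifting gains nothing.
\end{example}

\subsection{Comparison with complex-symmetric MINRES}

Let $\mathcal K_n(\bA,\bb)=\Span\{\bb,\dots,\bA^{n-1}\bb\}$. The $t$th iterate of complex-symmetric MINRES lies in the conjugate of the Saunders subspace \cite{Choi,LMR}, namely
\[
\bar{\mathcal S}_t=\mathcal K_{\lceil t/2\rceil}(\bar\bA\bA,\bar\bb)+\mathcal K_{\lfloor t/2\rfloor}(\bar\bA\bA,\bar\bA\bb).
\]
So do the iterates of LSQR and LSMR at step $\lfloor t/2\rfloor$. The MN refinement of the MINRES iterate lies in $\bar{\mathcal S}_{t+1}$.

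\begin{proposition}
\label{prop:saunders}
Suppose that $\Lambda=\max_{z\in\Omega}|z|>\sigma$. For every $t$ there are a nonsingular diagonal $\bA\in\cls$ and a unit vector $\bb$ such that
\[
\nm{\bb-\bA\bx}\ge\Big(\frac{\Lambda-\sigma}{\Lambda+\sigma}\Big)^{t/2}\qquad\text{for all }\bx\in\bar{\mathcal S}_t.
\]
\end{proposition}
\begin{proof}
Let $M=((\Lambda+\sigma)/(\Lambda-\sigma))^{t/2}$. By the extremal property of the Chebyshev polynomials, $|p(0)|\le M\max_{[\sigma^2,\Lambda^2]}|p|$ for all polynomials of degree at most $t/2$. As in \eqref{eq:weights}, there are a real diagonal $\bSig$ with entries in $[\sigma,\Lambda]$ and a real unit vector $\bg$ such that $|p(0)|\le M\nm{p(\bSig^2)\bg}$ for these $p$.

Choose $|\omega|=1$ with $\omega\Lambda\in\Omega$, and set $\bA=\omega(\bSig\oplus\bSig)$ and $\bb=(\bg,i\bg)/\sqrt2$. The subspaces $\{(\by,i\by)\}$ and $\{(\by,-i\by)\}$ are orthogonal and invariant under $\bA$ and $\bar\bA$. They contain $\bb$ and $\bar\bb$, respectively. The component of $\bb-\bA\bx$ in the first one is therefore $p(\bar\bA\bA)\bb$, where $p(0)=1$ and $\deg p\le t/2$. Its norm is at least $1/M$.
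\end{proof}

For $\Lambda\gg\sigma$, these methods thus need about $(\Lambda/\sigma)\log(1/\eps)$ products or more in the worst case. Consider Example~\ref{ex:rect} with $b_1=0$, with $a_1$ and $\sigma$ of order one, and with $a_2$ and $b_2$ of order $h^{-2}$. This is the scaling of a damped time-harmonic problem at fixed frequency and mesh width $h$. Then $\Lambda/\sigma$ has order $h^{-2}$, whereas $\kappa=O(h^{-1})$.

\section{Conclusions}
\label{sec:conclusion}

For matrices with numerical range in a compact convex set containing the origin and nonzero singular values at least $\sigma$, the worst-case cost of the pseudo-inverse solution is governed by $\kappa=L_\sigma/\sigma$. A short recurrence attains this cost up to universal constants when $\kappa\ge7$ and $\eps\le\kappa^{-4}$. When $L_0>0$, it also attains the exact leading constant for the number of sweeps as $\eps\to0$ and then $\sigma\to0$. Since the hard instances are nonsingular, singularity and inconsistency do not affect that constant.

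For single products, our bounds leave a factor of eight in the leading constant. The method needs $\Omega$ and $\sigma$ in advance, as the Chebyshev iteration needs a spectral interval. We have not studied how to estimate them adaptively, or how the recurrence behaves in floating-point arithmetic.

\appendix
\section{Growth of trigonometric polynomials}
\label{app:trig}

We use the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY}. It states that an algebraic polynomial of degree $N$ that is bounded by one on a subset of the unit circle of measure at least $2\pi-\mu$, with $\mu<2\pi$, is bounded by $T_N(\sec(\mu/4))$ on the whole circle. Here $T_N$ is the Chebyshev polynomial of the first kind.

\begin{proof}[Proof of Lemma~\ref{lem:trig}]
Assume that $|f|\le1$ on $E$. For $0\le x\le\pi/4$ we have $T_N(\sec x)\le(\sec x+\tan x)^N\le e^{2Nx}$. The Remez inequality with $N=2n$ therefore gives $|f|\le e^{n\mu}$ on $\real$. The maximum principle, applied to $e^{\pm in\theta}f(\theta)$ as a polynomial in $e^{\pm i\theta}$, then gives the first claim.

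For the second claim, let $f_0$ be the even part of $f$, and define the entire function
\[
G(\zeta)=e^{in\zeta}f_0\big(\sqrt{\zeta^2+h^2}\big).
\]
One of the two square roots lies within $h$ of $\zeta$. So the first claim shows that $G$ is bounded in the upper half-plane. On the real axis $|G|\le e^{n\mu}$, and $|G(\zeta)|\le1$ for real $\zeta$ with $\zeta^2\le r^2-h^2$. Since $|G(ih)|=e^{-nh}|f(0)|$, the Poisson inequality for $\log|G|$ yields
\[
\log|f(0)|-nh\le\frac{n\mu}{\pi}\int_{\zeta^2>r^2-h^2}\frac{h\,d\zeta}{\zeta^2+h^2}=\frac{2n\mu}{\pi}\arcsin\frac hr\le\frac{n\mu h}{r}.\qedhere
\]
\end{proof}

\end{document}
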